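# LEARNING MATCHING DUALS FROM A CIRCULATION: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper (Anonymous, 2026) considers $k$ instances of bipartite min-cost perfect matching and computes, in almost-linear time, an integer vector with the least average $\ell_1$ distance to their sets of optimal duals. Its proof writes a big-$M$ linear program, dualizes it, identifies the resulting matrix with that of a flow network, and appeals to total unimodularity. We give a proof with none of these steps. Once an optimal matching is fixed in each instance, the task becomes a min-cost circulation problem, and correctness follows from one inequality. We also recover the original claim that the prediction can be read from a dual optimum of the big-$M$ network, under the explicit condition $M>n/2$, where $n$ is the number of vertices.

## 1 INTRODUCTION

Suppose you have solved the assignment problem on the same graph for $k$ different cost vectors, and you want one dual vector from which to start the Hungarian method next time. Which should you pick?

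The warm-start bound of Dinitz et al. (2021) grows with the $\ell_1$ distance from the starting vector to the *nearest* optimal dual. Every instance has infinitely many optimal duals, so you need a median of $k$ sets rather than of $k$ points. The main theorem of Anonymous (2026, Theorem 3) says that an integral median can be found in almost-linear time.

Their proof pursues two goals with one objective function: the $k$ duals must be optimal, and they must be close to the prediction. A large weight $M$ gives the first goal priority. However, any *one* optimal matching already describes *all* optimal duals of its instance. If we compute the matchings first, only the second goal remains.

### 1.1 Brief summary of the results

Theorem 4 proves both assertions of the original theorem.

- **The almost-linear algorithm.** We attach the residual graphs of the $k$ matchings to a common copy of the vertex set. Every circulation in this network gives a lower bound on the prediction error, and shortest-path distances for an optimal circulation attain the bound (Lemma 2). The prediction is integral because these distances are sums of integers. This replaces the programs (D) and (P) of the original proof, its big-$M$ claim, its Lemma 2, and its use of total unimodularity and extreme points.
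- **Extraction from the original network (F).** Adding $M$ units of flow along the matchings turns an optimal circulation into an optimal flow in (F), with the same dual optima. This works for every $M>n/2$, whatever the costs.

The big-$M$ step needs some care. The original paper takes $M$ sufficiently large and suggests, without proof, any value above the sum of all edge costs. Our condition covers that choice when the costs are positive. With zero costs present the choice can fail, as Appendix A shows. The appendix is not part of the proof.

### 1.2 Related work

The closest work is Anonymous (2026). The theorem is theirs, and we keep their unit-capacity arcs between copies of a vertex and their sign change on one side of the bipartition. We also use the same two solvers, for min-cost flow (Chen et al., 2022) and for negative-weight shortest paths (Bernstein et al., 2025). Our algorithm makes one extra flow call if the training instances have not already been solved.

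The other ingredients are classical, and our contribution is to combine them into a shorter proof. Describing the optimal duals through one optimal matching is complementary slackness. Sakaue & Oki (2023, Section 2.1) already use this description to learn fractional predictions by online gradient descent. The duality between sums of absolute differences and flows appears in rectilinear facility location (Cabot et al., 1970), and Ahuja et al. (2003) treat general convex functions of differences. Inequality (3) below is an instance of that duality, which we prove directly. Flows have also been used to compute tropical medians of points (Comăneci & Joswig, 2022; Sabol et al., 2024).

### 1.3 Open problems

**Adding a sample.** When a new training instance arrives, the old circulation remains feasible in the enlarged network. Can it be re-optimized substantially faster than by starting over?

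## 2 BIPARTITE MIN-COST PERFECT MATCHING

Let $G=(V,E)$ be a bipartite graph with sides $L$ and $R$, with $n$ vertices and $m$ edges. We write edges as $uv$ with $u\in L$ and $v\in R$. Given integer costs $c$, a vector $y\in\mathbb Z^V$ is *feasible* if $y_u+y_v\le c_{uv}$ for all $uv\in E$. The set of feasible vectors maximizing $\sum_v y_v$ is denoted by $\mathcal Y^*(c)$. We assume that $G$ has a perfect matching, as otherwise $\mathcal Y^*(c)$ is empty. In particular, $n\le 2m$.

**Problem 1** (Anonymous, 2026)**.** *Given $G$ and $c^1,\dots,c^k\in\mathbb Z_{\ge0}^E$, minimize over $z\in\mathbb Z^V$ the total error*

$$\operatorname{err}(z):=\sum_{j=1}^k\ \min_{y\in\mathcal Y^*(c^j)}\|z-y\|_1 .$$

The original objective is $\operatorname{err}(z)/k$, which has the same minimizers. We use three standard tools.

**Matching duality.** Let $N$ be a min-cost perfect matching for $c$. By Egerváry's theorem (Schrijver, 2003, Chapter 17), some feasible integer $y$ has $\sum_v y_v=c(N)$. Since $c(N)-\sum_v y_v$ is the total slack of $y$ on the edges of $N$,

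$$\mathcal Y^*(c)=\{\,y\in\mathbb Z^V \text{ feasible} \;:\; y_u+y_v\ge c_{uv}\text{ for all } uv\in N\,\}\neq\emptyset. \tag{1}$$

**Optimality of flows.** Consider a network with arc costs $w$. Flows and circulations are always nonnegative and within the capacities, and $w(f)$ denotes the cost of $f$. A *potential* is a real function on the nodes. A potential $p$ *certifies* $f$ if every arc $ab$ satisfies

$$f_{ab}<\operatorname{cap}_{ab}\ \Rightarrow\ p(b)-p(a)\le w_{ab},\qquad\quad f_{ab}>0\ \Rightarrow\ p(b)-p(a)\ge w_{ab}. \tag{2}$$

A circulation, or a flow of prescribed value, has minimum cost if and only if some potential certifies it. In that case the certifying potentials are exactly the dual optimal solutions, which we identify as usual with their node variables. One of them is given by distances in the residual graph, measured from a new root with a zero-cost arc to every node (Ahuja et al., 1993, Chapter 9).

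**Solvers.** Let a network have $e$ arcs and integer costs of absolute value at most $C\ge 2$. If its capacities are integers bounded by $U\ge2$, a min-cost flow for given integer demands can be found in time $e^{1+o(1)}\log U\log C$ (Chen et al., 2022, Theorem 1.1). If it has no negative cycle, single-source distances can be found in time $O(e\log^8 e\log C)$ (Bernstein et al., 2025). Both guarantees hold with high probability.

### 2.1 Learning algorithm for the $\ell_1$ error

For each $j$, fix any min-cost perfect matching $N^j$ for $c^j$. Let $\sigma_v=-1$ for $v\in L$ and $\sigma_v=1$ for $v\in R$.

**Min-cost circulation problem (H).** The nodes are $V$ together with $k$ copies $V^j=\{v^j:v\in V\}$. For each $j$ there are three kinds of arcs.

| Kind | Arcs | Cost | Capacity |
|---|---|---|---|
| forward | $u^j\to v^j$ for $uv\in E$ | $c^j_{uv}$ | $\infty$ |
| backward | $v^j\to u^j$ for $uv\in N^j$ | $-c^j_{uv}$ | $\infty$ |
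| link | $v\to v^j$ and $v^j\to v$ for $v\in V$ | $0$ | $1$ |

We call the forward and backward arcs *inner*.

**Lemma 2.** *If an integer potential $p$ certifies a circulation $f$ in (H), then $\hat y=(\sigma_v\,p(v))_{v\in V}$ solves Problem 1.*

*Proof.* Integer potentials $q$ correspond one-to-one to tuples $(z,z^1,\dots,z^k)$ of vectors in $\mathbb Z^V$, through $z_v=\sigma_vq(v)$ and $z^j_v=\sigma_vq(v^j)$. Call $q$ *admissible* if $q(b)-q(a)\le w_{ab}$ on every inner arc $ab$. For $uv\in E$ we have $q(v^j)-q(u^j)=z^j_u+z^j_v$. So by (1), $q$ is admissible exactly when $z^j\in\mathcal Y^*(c^j)$ for all $j$. For every admissible $q$,

$$-w(f)=\sum_{ab}f_{ab}\big(q(b)-q(a)-w_{ab}\big)\ \le\ \sum_{j,v}\big|q(v)-q(v^j)\big|=\sum_j\|z-z^j\|_1 . \tag{3}$$

The first equality is flow conservation. The inequality holds because each inner arc contributes at most $0$, and the two links between $v$ and $v^j$ together contribute at most $|q(v)-q(v^j)|$. Hence $\operatorname{err}(z)\ge -w(f)$ for every $z\in\mathbb Z^V$.

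Now take $q=p$ and apply (2). Inner arcs are never saturated, so $p$ is admissible, and each inner arc contributes exactly $0$. Whenever $p(v)\ne p(v^j)$, the link towards the higher potential carries $1$ and the opposite link carries $0$. So (3) holds with equality, and $\operatorname{err}(\hat y)\le -w(f)$. $\square$

This proves the reduction correct. To give the solver finite capacities, and to compare (H) with the original network, we bound the flow on the inner arcs.

**Lemma 3.** *Some min-cost circulation in (H) carries at most $n/2$ on every inner arc.*

*Proof.* Take any circulation and cancel opposite flows on each pair of links. The links incident to $V^j$ then carry at most $n$ in total. Decompose the circulation into cycles and discard those of nonnegative cost. No cycle within $V^j$ survives: an admissible potential exists by (1), and summing its inequalities around the cycle shows that the cost is nonnegative. Thus every surviving cycle through an inner arc of $V^j$ uses at least two links incident to $V^j$, so that arc carries at most $n/2$. The cost has not increased. We may therefore minimize over the compact set of circulations that obey the bound. $\square$

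**Min-cost flow problem (F).** The network of Anonymous (2026) is (H) with the backward arcs deleted and a source $s$ and a sink $t$ added. For all $j$, $u\in L$ and $v\in R$, it has arcs $s\to u^j$ and $v^j\to t$ of cost $0$ and capacity $M$. The required flow value is $knM/2$.

**Theorem 4.** *Let $C\ge2$ be an upper bound on the edge costs.*

*(a) Problem 1 can be solved in time $(km)^{1+o(1)}\log C$, with high probability.*

*(b) If $M>n/2$, then (F) has a dual optimal solution, and for every such solution $p$ the vector $(\sigma_v\lfloor p(v)\rfloor)_{v\in V}$ solves Problem 1.*

*Proof.* (a) Find $N^1,\dots,N^k$ by one unit-capacity min-cost flow computation on the disjoint union of the instances. Build (H), which has $O(km)$ arcs, and compute a min-cost circulation with the inner capacities lowered to $n$. By Lemma 3 it is also optimal in (H) itself. Distances in its residual graph in (H) form an integer certifying potential, and Lemma 2 gives the prediction. Each of the three solver calls fits within the stated time.

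(b) Let $f$ be the circulation from Lemma 3. Define a flow $f'$ in (F) as follows. Saturate all arcs at $s$ and $t$, put

$$f'_{u^jv^j}=M+f_{u^jv^j}-f_{v^ju^j}>0\qquad\text{for } uv\in N^j,$$

and copy $f$ on all other arcs. In terms of net flow we have added $M$ units along each path $s\to u^j\to v^j\to t$ with $uv\in N^j$, so $f'$ is a flow of value $knM/2$.

On the nodes of (H), the conditions (2) for $f$ and for $f'$ are the same. Indeed, for $uv\in N^j$ both say $p(v^j)-p(u^j)=c^j_{uv}$, and the other arcs are unchanged. The remaining conditions for $f'$ are $p(s)\le p(u^j)$ and $p(t)\ge p(v^j)$, which can always be met by choosing $p(s)$ and $p(t)$.

So a certificate for $f$ extends to one for $f'$. Hence $f'$ is optimal and (F) has a dual optimum. Every dual optimum $p$ of (F) certifies $f'$, and therefore also $f$. Rounding all potentials down preserves integer bounds on their differences, so $\lfloor p\rfloor$ certifies $f$ too, and Lemma 2 applies. $\square$

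## A TAKING $M$ ABOVE THE SUM OF THE COSTS IS NOT ALWAYS ENOUGH

Take two copies of $K_{15,14}$, called *blocks*. The first has its large side in $L$, and the second has its large side in $R$. Join the two large sides by three disjoint edges, called *connectors*. Let $k=3$. The connectors cost $1$ in $c^1$ and in $c^2$, and all other costs are $0$. The costs sum to $6$. We show that for $M=7$, every dual optimum of (F) gives a suboptimal prediction.

**The optimal duals.** Every perfect matching uses exactly one connector, so all perfect matchings are optimal. Every edge lies in one of them, so by (1) the optimal duals are the integer vectors that are tight on all edges. Let $y(\alpha,\beta)$ equal $\alpha$ on the large side of the first block and $-\alpha$ on its small side, and likewise $\beta$ and $-\beta$ on the second block. Then $\mathcal Y^*(c^j)$ consists of the integer vectors $y(\alpha,\beta)$ with $\alpha+\beta=1$ for $j=1,2$, and with $\alpha+\beta=0$ for $j=3$. Each block has $29$ vertices, so

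$$\operatorname{err}(y(1,0))=29,\qquad \operatorname{err}(y(\alpha,-\alpha))=58\quad\text{for all }\alpha\in\mathbb Z.$$

**An optimal flow in (F).** Saturate the arcs at $s$ and $t$. In copies 1 and 2, send $1/2$ along every block edge. In copy 3, send $7$ along each connector and $1/2$ along every block edge that touches no connector. The forward arcs at a large-side vertex then carry $7$ in total in each copy. At a small-side vertex they carry $7.5$, $7.5$ and $6$ in the three copies, and link flows of $1/2$, $1/2$ and $1$ restore conservation. This flow costs $0$, so it is optimal.

**The extracted prediction.** Let $p$ be any dual optimum, and apply (2) to this flow. The block edges make $p$ constant on each block of copy 1. No link at copy 1 is saturated, so $p(v)=p(v^1)$ for all $v$. Similarly $p(v)=p(v^3)$ on the large sides, and the connectors of copy 3 then force the two constants to agree. Thus $p$ is constant on $V$. The extracted prediction has the form $y(\alpha,-\alpha)$, and its error is twice that of $y(1,0)$.
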